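# Contraction of Full and Two-Stage Posteriors for BART Copula Processes without a Central Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contraction theorem of Wenkel, Smith and Klein (2026) for the BART copula process requires a fractional posterior, a known marginal distribution and a central condition, and applies only at the observed covariates. We remove these four restrictions. The numbers of trees and covariates are fixed. The conditional mean of the normal scores is $\alpha$-Hölder in $q_0$ covariates, $\alpha\le1$, and explains a non-degenerate share of their variance. Suppose that the conditional variances of the scores are bounded, and that the splitting parameter $\nu_n$ satisfies $\log n/\log\log n\ll\log(1/\nu_n)=n^{o(1)}$. Then the ordinary posterior contracts around the Kullback–Leibler projection at rate $\varepsilon_n\asymp\{\log(1/\nu_n)\log n/n\}^{\alpha/(2\alpha+q_0)}$, and the leaf variance contracts at the polynomially faster rate $\varepsilon_n^2+n^{-1/2}$. Both rates persist when the marginal is estimated by jittered ranks. Under random design, the first also holds on average for the conditional distributions at new covariate values. For a known marginal, neither rate can be improved in the worst case. If in addition there are at least two trees and singleton leaves are allowed, the lower bound on $\log(1/\nu_n)$ is necessary for any polynomial rate to hold over the class.

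**Keywords:** BART, Implicit Copula, KL Projection, Misspecification, Normal Scores

## 1 Introduction

Bayesian additive regression trees (BART; Chipman et al., 2010) put a prior on a regression function by writing it as a sum of regularized step functions. When the likelihood is correct, the posterior is well understood. Ročková and van der Pas (2020) and Ročková and Saha (2019) obtain near-minimax rates for Hölder functions. Jeong and Ročková (2023) cover anisotropic, piecewise smooth and additive functions in high dimensions.

Wenkel, Smith and Klein (2026), henceforth WSK, use the implicit copula construction of Klein and Smith (2019) to turn BART into a distributional regression model, called CP-BART. They identify the Kullback–Leibler (KL) projection $(f_n^*,c_n^*)$ of the true distribution, where $f$ is the regression function and $c$ the leaf variance. Their Theorem 1 shows that fractional posteriors contract around both components at the rate
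$$\tilde\varepsilon_n=(\log^2n/n)^{\alpha/(2\alpha+q_0)}.$$
They leave three cases open: the full posterior, an estimated marginal, and new covariate values. Their theorem also assumes a central condition on the likelihood ratio. For distinct design points this condition keeps the likelihood exponent away from one (Remark 1), so it cannot lead to the full posterior.

We treat all three cases. Theorem 1 contains the theorem of WSK and replaces the central condition by an explicit inequality between the noise level and the splitting parameter $\nu_n$. It allows any likelihood exponent in $(0,1]$ and an estimated marginal, and needs no regularity of the design. For fixed $\nu_n$ it halves the power of the logarithm in $\tilde\varepsilon_n$. With a known or rank-based marginal it squares the rate for $c$, down to the parametric limit. Corollary 1 covers new covariate values.

For a known marginal we also prove lower bounds. Theorem 2 shows that both rates are exact in the worst case, logarithms included. Theorem 3 and Corollary 2 concern ensembles of at least two trees with singleton leaves allowed. For three classes of noise, they determine exactly which sequences $\nu_n$ give contraction throughout the class. They also show that, for fixed $\nu_n$, the conclusion of WSK fails for the full posterior when the signal is strong.

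One fact drives both directions: averaged over the design, the normal scores are exactly standard normal. WSK use the first two moments of this law, and we use its tails. They limit how large the errors can be, whatever the distribution of the response. They also force many errors to be far larger than the fitted variance predicts, and trees will isolate these errors unless the prior prevents it.

Several ingredients have precedents. Kleijn and van der Vaart (2006) study misspecified posteriors, including regression over uniformly bounded classes. Seizilles and Siebel (2026) treat Gaussian priors with mildly misspecified variances, and Grünwald and van Ommen (2017) show that heteroscedasticity can make posteriors overfit. Our upper bound joins the exponential moment argument for tempered posteriors (Bhattacharya et al., 2019; Grünwald and Mehta, 2020) with the projection bounds of penalized model selection. The thresholds for $\nu_n$ are analogues of the minimal penalties of Birgé and Massart (2007). In correctly specified regression, de Jonge and van Zanten (2013) obtain a parametric posterior rate for the error scale. Kowal and Wu (2025) prove consistency with an unknown transformation. Heo and Jeong (2026) bound the rate of BART from below by combining posterior control of the leaf count with an approximation bound, as we do in Theorem 2.

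Sections 2 and 3 describe the model and its estimation. Section 4 states the results and Section 5 discusses them. The proofs are in the Supplementary Material (SM), which follows the references.

## 2 Model

### 2.1 Bayesian Additive Regression Trees

**Trees and ensembles:** The design points are $X_1,\dots,X_n\in[0,1]^p$. A split compares one covariate with one of its observed values. A tree is *valid* if each leaf holds at least $n_0$ design points. We assume that a valid split exists, since the prior is otherwise undefined. An ensemble $\mathcal E$ consists of $m$ trees with $K$ leaves in total, and $E$ is its $n\times K$ matrix of leaf indicators. Leaf values $\mathcal M\in\mathbb R^K$ define a function $f$, which equals $E\mathcal M$ on the design. The integers $p,m,n_0$ are fixed.

**Prior distributions:** We use the prior of WSK, under which the trees are independent. Each tree draws a set $Q$ of covariates from a fixed law that charges every subset. It draws its number of leaves from the Galton–Watson process in which a node at depth $j\ge0$ splits with probability $\nu_n^j$. Its partition is then uniform among the valid ones of that size which use exactly the covariates in $Q$. The first two draws are conditioned on this family being nonempty. Finally,
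$$c\sim\mathcal{IG}(a,b),\qquad \mathcal M\mid\mathcal E,c\sim\mathcal N(0,cI_K).$$
We write $\lambda_n=\log_2(1/\nu_n)$ and assume throughout that $\inf_n\lambda_n>0$ and $\lambda_n=n^{o(1)}$. This includes the range $1/n\le\nu_n\le\bar\nu<1$ of WSK.

### 2.2 BART Copula Process Model

Let $\vartheta=(f,c)$ and $s=(1+mc)^{-1/2}$. With marginal distribution function $F$, CP-BART models the response by
$$F_\vartheta(y\mid x)=\Phi\big(\Phi^{-1}(F(y))/s-f(x)\big).\tag{1}$$
It is convenient to use $u=s^2$, $g=sf$ and $\beta=s\mathcal M$. The score $\Phi^{-1}(F(Y))$ is then modelled as $\mathcal N(g(x),u)$, and
$$\beta\mid\mathcal E,u\sim\mathcal N\big(0,(1-u)I_K/m\big).$$
The prior density of $u$ is smooth and positive on $(0,1)$.

## 3 Estimation

### 3.1 Likelihood and Posterior

We identify a function with its vector of values on the design. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_n=|\cdot|/\sqrt n$. A first stage supplies a distribution function $\hat F$ and scores $\hat Z_i=\Phi^{-1}(\hat F(Y_i))$. For $\rho\in(0,1]$, the second stage computes
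$$d\Pi_\rho(\cdot\mid\hat Z)\propto L\,d\Pi,\qquad L(g,u)=u^{-\rho n/2}\exp\{-\rho|\hat Z-g|^2/(2u)\}.$$
The full posterior is the case $\rho=1$. Predictions use $\hat F_\vartheta$, which is (1) with $\hat F$ in place of $F$.

### 3.2 First Stage

The pairs $(X_i,Y_i)$ are independent, with a common conditional law of $Y$ given $X$, and each $Y_i$ has a continuous distribution function. The design is either fixed or i.i.d. We write $P_X$ for its empirical law in the first case and its population law in the second. The data-generating process (DGP) may change with $n$.

Let $F$ be the average of the distribution functions of the $Y_i$, and put $Z_i=\Phi^{-1}(F(Y_i))$. Then
$$\frac1n\sum_{i=1}^n\mathrm{Law}(Z_i)=\mathcal N(0,1).\tag{2}$$
A *known marginal* means $\hat F=F$. In general we measure the first-stage error by
$$\Delta_n=\|\hat Z-Z\|_n,\qquad\Delta_n'=\Big(\frac1n\sum_i|\hat Z_i-Z_i|^{4/3}\Big)^{3/4}\le\Delta_n .$$

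**Proposition 1.**

*(i) Let $\hat F(Y_{(k)})=(k-V_k)/n$, where either $V_k=1/2$ (ranks) or the $V_k$ are i.i.d. uniform on $(0,1)$ and independent of the data (jittered ranks). Then $\Delta_n+\|\hat F-F\|_\infty=O_P(\sqrt{\log n/n})$ and $\Delta_n'=O_P(n^{-1/2})$.*

*(ii) Let $\hat F$ be the distribution function of a kernel density estimator with a symmetric kernel density on $[-1,1]$. The bandwidths may depend on the data and on the observation, but are at most $w_n\le(\log n)^{-1/2}$. If $\Phi^{-1}\circ F$ is Lipschitz, uniformly in $n$, then $\Delta_n+\|\hat F-F\|_\infty\le Cw_n+O_P(n^{-1/2}\log^2n)$.*

The proof is in the SM, Section A.

## 4 Theoretical Results

### 4.1 Notation and Assumptions

Put
$$\mu_0(x)=\mathbb E[Z_i\mid X_i=x],\qquad\xi_i=Z_i-\mu_0(X_i),\qquad\gamma_n=\mathbb E\|\xi\|_n^2 .$$
By (2), $\gamma_n$ is the unexplained share of the variance of the scores. Up to a constant, the average expected negative log-density of the model is $\frac12\log u+\{\gamma_n+\int(g-\mu_0)^2dP_X\}/(2u)$. As in Lemma 1 of WSK, the KL projection $\vartheta_n^*$ is therefore
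$$f_n^*=\mu_0/\sqrt{\gamma_n},\qquad c_n^*=(\gamma_n^{-1}-1)/m.$$

**Assumption 1.** We have $\gamma_n\to\gamma\in(0,1)$. For constants $B$ and $d\ge1$, the function $\mu_0$ extends to a sum of at most $m$ components on $[0,1]^p$. Each component $\mu$ has its own set $Q$ and exponents $\alpha_l\in(0,1]$ such that
$$|\mu|\le B,\qquad|\mu(x)-\mu(x')|\le B\sum_{l\in Q}|x_l-x_l'|^{\alpha_l},\qquad\sum_{l\in Q}1/\alpha_l\le d .$$

WSK consider one component, with $d=q_0/\alpha$. Define
$$\varepsilon_n=(\lambda_n\log n/n)^{1/(2+d)},\qquad K_n=\varepsilon_n^{-d},$$
so that $n\varepsilon_n^2=K_n\lambda_n\log n$.

We call $v_n>0$ a *noise level* if $\xi=\zeta+r$, where $\mathbb P(|r|>1)\le1/n$ and
$$\mathbb E\big[e^{\langle h,\zeta\rangle}\mid X_{1:n}\big]\le e^{v_n|h|^2/2}\quad\text{for every function $h$ on the design.}\tag{3}$$
For a fixed design and known marginal, the *central condition* is that $\mathbb E[L(g,u)/L(\mu_0,\gamma_n)]\le1$ for all functions $g$ and all $u\in(0,1)$. By independence, it follows from Assumption 3 of WSK.

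**Lemma 1.** *In each of the following classes, a constant multiple of $\bar v_n$ is a noise level.*

| Class | Condition on $\xi_i$ given $X_i$, uniformly in $i$, $n$ and $X_i$ | $\bar v_n$ |
|---|---|---|
| $\mathcal P_1$ | sub-Gaussian | $1$ |
| $\mathcal P_2$ | bounded variance | $\log n/\log\log n$ |
| $\mathcal P_3$ | none | $\log n$ |

*Under the central condition, $\gamma_n/\rho$ is a noise level, with $r=0$.*

The proof is in the SM, Section C.

**Remark 1.** Suppose that the central condition holds and the design points are distinct. Then (2) and Lemma 1 give $e^{t^2/2}\le\exp\{t\max_i\mu_0(X_i)+\gamma_nt^2/(2\rho)\}$ for all $t>0$. Letting $t\to\infty$ shows that $\rho\le\gamma_n$.

**Assumption 2.** There is a noise level $v_n$ with
$$\limsup_{n\to\infty}\frac{\rho v_n/\gamma-1}{\lambda_n}<\frac d2 .$$

In each class this holds, for all $\rho$, $\gamma$ and $d$, as soon as $\lambda_n/\bar v_n\to\infty$. In $\mathcal P_1$ it also holds for a sufficiently small fixed $\nu$.

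The likelihood is unbounded as $c\to\infty$. The last assumption controls this region.

**Assumption 3.** One of the following holds.

- (A3.1) $\lambda_n\to\infty$, and the marginal is known or estimated by jittered ranks.
- (A3.2) The first stage is arbitrary, and the prior of $c$ is truncated to $(0,\bar c_n]$, where $\bar c_n\to\infty$ and $\log\bar c_n=o(\lambda_n\log n)$.
- (A3.3) The marginal is known, and either the central condition holds or the $Z_i$ have uniformly bounded conditional densities.

If $\lambda_n\to\infty$, then $\bar c_n$ may be any power of $n$. Below, $C$ denotes constants that depend only on the fixed quantities in the prior and the assumptions.

### 4.2 Contraction at the KL projection

**Theorem 1.** *Let $\rho\in(0,1]$ and let Assumptions 1–3 hold. For large $n$, outside an event of probability at most $C/n+\mathbb P(\Delta_n>\varepsilon_n)$, the posterior is proper and satisfies*
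$$\Pi_\rho\big(\|f-f_n^*\|_n+|c-c_n^*|>t\mid\hat Z\big)\le e^{-n\min(t^2,1)/C}\quad\text{for all }t\ge C\varepsilon_n,\tag{4}$$
$$\Pi_\rho(K>CK_n\mid\hat Z)\le e^{-n\varepsilon_n^2}.\tag{5}$$
*If $\mathbb P(\Delta_n>\varepsilon_n)\to0$, then for every $M_n\to\infty$,*
$$\Pi_\rho\big(|c-c_n^*|>C\varepsilon_n^2+M_n(n^{-1/2}+\Delta_n')\mid\hat Z\big)\to0\quad\text{in probability.}\tag{6}$$

By Proposition 1, ranks and jittered ranks give the same rates as a known marginal, namely $\varepsilon_n$ for $f$ and $\varepsilon_n^2+n^{-1/2}$ for $c$. The second rate is parametric when $d<2$. The kernel estimators of Proposition 1(ii) give the rate $\varepsilon_n$ under (A3.2) if $w_n=o(\varepsilon_n)$.

**Remark 2.** Under the assumptions of WSK, Assumption 2 holds with limit superior zero, (A3.3) holds, and $\varepsilon_n\le C\tilde\varepsilon_n$. Hence (4) implies their Theorem 1, whose printed bound $e^{-n\tilde\varepsilon_n}$ we read as $e^{-n\tilde\varepsilon_n^2}$. For fixed $\nu$ the rate improves to $(\log n/n)^{\alpha/(2\alpha+q_0)}$. Without the central condition, the choice $\lambda_n=\log n/\sqrt{\log\log n}$ still gives the full posterior a rate $o(\tilde\varepsilon_n)$ throughout $\mathcal P_2$.

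Let $d_H$ denote the Hellinger distance. Under random design, the integrals in the next result average over a new covariate value.

**Corollary 1.** *Let the assumptions of Theorem 1 hold, with $\mathbb P(\Delta_n>\varepsilon_n)\to0$. For fixed or random design, the posterior probability of*
$$\int d_H^2\big(F_\vartheta(\cdot\mid x),F_{\vartheta_n^*}(\cdot\mid x)\big)\,dP_X(x)\le C\varepsilon_n^2$$
*and*
$$\int\sup_y\big|\hat F_\vartheta(y\mid x)-F_{\vartheta_n^*}(y\mid x)\big|^2\,dP_X(x)\le C\big(\varepsilon_n^2+\|\hat F-F\|_\infty^2\big)$$
*tends to one in probability.*

Both results are proved in the SM, Section D.

### 4.3 Sharpness of the rates

In the rest of Section 4 the marginal is known, the prior is not truncated, and $\rho\in(0,1]$ is arbitrary.

**Theorem 2.** *Let $\alpha\in(0,1]$, $1\le q_0\le p$ and $d=q_0/\alpha$, and let $n$ run through the $q_0$-th powers of integers. There is a sequence of fixed-design DGPs satisfying Assumptions 1–3, with $\mu_0$ being $\alpha$-Hölder in $q_0$ covariates, such that for every $\delta_n\to0$,*
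$$\Pi_\rho\big(\|f-f_n^*\|_n\le\delta_n\varepsilon_n\ \text{ or }\ |c-c_n^*|\le\delta_n(\varepsilon_n^2+n^{-1/2})\mid Z\big)\to0\quad\text{in probability.}$$

The proof is in the SM, Section E.

### 4.4 Necessity of the condition on the splitting probability

For $\epsilon>0$, consider the statement
$$\Pi_\rho\big(\|f-f_n^*\|_n+|c-c_n^*|\le n^{-\epsilon}\mid Z\big)\to0\quad\text{in probability.}\tag{7}$$

**Theorem 3.** *Let $m\ge2$ and $n_0=1$.*

*(i) Let $\lambda_n=\lambda$ be fixed. Take any fixed-design DGP that has no ties in the first covariate and satisfies Assumption 1 with at most $m-1$ components. Then (7) holds whenever*
$$(6m+6\lambda+21)\gamma/\rho\le\epsilon<2/(2+d).$$

*(ii) Fix one of the classes $\mathcal P_j$, and suppose that $\lambda_n=O(\bar v_n)$ along a subsequence. For every $\epsilon>0$, the class contains a sequence of DGPs satisfying Assumption 1 with $d=1$ for which (7) holds along that subsequence. In $\mathcal P_2$, the errors can be taken to have bounded fourth moments.*

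The proof is in the SM, Section F. Part (i) assumes nothing about the errors. So for fixed $\nu$ and small $\gamma$, no condition on the errors can restore a near-minimax rate for the full posterior.

**Corollary 2.** *Let $m\ge2$ and $n_0=1$. Fix $d$, and consider the sequences of DGPs in $\mathcal P_j$ that satisfy Assumption 1. The following are equivalent.*

*(a) $\lambda_n/\bar v_n\to\infty$.*

*(b) For each of them, the posterior contracts around $\vartheta_n^*$ at rate $\varepsilon_n$.*

*(c) There is an $\epsilon>0$ such that, for each of them, it contracts at rate $n^{-\epsilon}$.*

*Proof.* Lemma 1 and Theorem 1 under (A3.1) show that (a) implies (b). Since $\varepsilon_n=n^{-1/(2+d)+o(1)}$, (b) implies (c). If (a) fails, Theorem 3(ii) with $\epsilon/2$ contradicts (c). ∎

## 5 Discussion

We have extended the theory of CP-BART in three ways, for Hölder signals and fixed $p$ and $m$. First, the full two-stage posterior contracts around the KL projection, also at new covariate values, when the tree prior is strong enough and large values of $c$ are controlled. Second, with a known or rank-based marginal, the leaf variance is learned polynomially faster than the regression function. Third, in the setting of Corollary 2, we know exactly when the central condition can be dropped. Under bounded variances, or bounded fourth moments, this happens if and only if $\log(1/\nu_n)\log\log n/\log n\to\infty$.

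Several questions remain. For fixed $\nu$, Assumption 2 and Theorem 3(i) do not locate the exact threshold in $\gamma$. Without jitter, our two-stage results need the truncation (A3.2). The lower bounds are asymptotic and do not say at what sample size overfitting becomes visible. Growing $p$ or $m$, and joint Bayesian estimation of $F$, are not covered.

# Supplementary Material

Throughout, $n$ is large, $N$ is standard normal, $\bar\Phi=1-\Phi$, and $\kappa=d/(2+d)$. Both $K_n$ and $n\varepsilon_n^2$ equal $n^{\kappa+o(1)}$.

## A Proof of Proposition 1

(i) Put $U_i=F(Y_i)$, $k'=n+1-k$ and $k_*=\min(k,k')$. The number of $U_i$ below $t$ is a sum of independent indicators with mean $nt$. For $x>0$, Chernoff's bounds give
$$\mathbb P(nU_{(k)}\le ke^{-x})\le e^{-k(e^{-x}-1+x)},\qquad\mathbb P(nU_{(k)}>ke^x)\le e^{-k(e^x-1-x)}.\tag{A.1}$$
Both bounds are at most $e^{-k\min(x,x^2)/3}$, so $\mathbb E\log^2(nU_{(k)}/k)\le C/k$. For $\hat U_k=(k-V_k)/n$ we have $\mathbb E\log^2(n\hat U_k/k)\le C/k^2$. The same statements hold for $1-U_{(k)}$ and $1-\hat U_k$, with $k'$ in place of $k$.

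Since $\Phi\bar\Phi/\phi$ is bounded, $\Phi^{-1}$ is a Lipschitz function of the logit. Hence
$$e_k:=|\Phi^{-1}(\hat U_k)-Z_{(k)}|\le C\Big|\log\frac{\hat U_k}{U_{(k)}}\Big|+C\Big|\log\frac{1-\hat U_k}{1-U_{(k)}}\Big|,$$
and $\mathbb Ee_k^2\le C/k_*$. Summing over $k$ gives $\mathbb E\Delta_n^2\le C\log n/n$ and $\mathbb E(\Delta_n')^{4/3}\le Cn^{-2/3}$.

The function $\hat F$ is within $1/n$ of the empirical distribution function $F_n$. Hoeffding's inequality at the $k/n$-quantiles of $F$ gives $\|F_n-F\|_\infty=O_P(\sqrt{\log n/n})$.

(ii) Define $e_k$ with $V_k=1/2$, and put $\Lambda(z)=1/\{1+n\Phi(z)\bar\Phi(z)\}$. By (A.1), with probability tending to one, all $k$ satisfy
$$e_k\le C\log n/\sqrt{k_*},\qquad nU_{(k)}(1-U_{(k)})\le Ck_*\log n .$$
Then $e_k^2\le C\Lambda(Z_{(k)})\log^3n$. By (2) we may also assume $\max_i|Z_i|\le2\sqrt{\log n}$.

Let $k_1$ and $k_2$ be the smallest and largest ranks of observations within $w_n$ of $Y_i$. The observation $Y_i$ contributes $1/2$ to $n\hat F(Y_i)$, so $n\hat F(Y_i)\in[k_1-\frac12,k_2-\frac12]$. Also $|Z_{(k_j)}-Z_i|\le Cw_n$ for $j=1,2$. Since $|(\log\Lambda)'(z)|\le C(1+|z|)$, it follows that $\Lambda(Z_{(k_j)})\le C\Lambda(Z_i)$. Therefore
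$$|\hat Z_i-Z_i|\le Cw_n+\max_je_{k_j}\le Cw_n+C\{\Lambda(Z_i)\log^3n\}^{1/2}.$$
By (2), $\mathbb E\sum_i\Lambda(Z_i)=O(\log n)$, which gives the bound on $\Delta_n$. The bound on $\|\hat F-F\|_\infty$ follows because $F_n(y-w_n)\le\hat F(y)\le F_n(y+w_n)$ and $F$ is Lipschitz. ∎

## B Properties of the Tree Prior

Ročková and Saha (2019) introduced the splitting rule to obtain a tail of order $e^{-Ck\log k}$. We need the constant.

**Lemma B.1.**

*(i) $\Pi(K=k)\le\exp\{-\lambda_nk(\log k-C)\}$.*

*(ii) Every ensemble of valid trees, each with at least two leaves, has $\Pi(\mathcal E)\ge\exp\{-(\lambda_n+1)K\log n-CK\}$.*

*(iii) On any $n$ points, the ensembles with arbitrary thresholds and $k$ nonempty leaves produce at most $(4empn/k)^k$ matrices $E$, after empty leaves are discarded.*

*Proof.* There are at most $4^k$ binary tree shapes with $k$ leaves. The leaf depths of such a shape sum to at least $k\log_2k$. The depths of its internal nodes sum to $2(k-1)$ less than the leaf depths. So the Galton–Watson probability of $k$ leaves is at most $4^k(k/4)^{-\lambda_nk}$. A balanced shape shows that it is at least $(1-\nu_n)^kk^{-\lambda_nk}$ for $k\ge2$.

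Because a valid split exists, the conditioning event in the prior has probability bounded away from zero. For tree sizes $k_j$ with sum $k$, convexity gives $\sum_jk_j\log k_j\ge k\log(k/m)$. There are at most $2^k$ such size vectors, and (i) follows. There are at most $(4pn)^k$ partitions with $k$ leaves, and $k_j\le n$, which gives (ii).

For (iii), delete the splits that have an empty side. The matrix is then determined by the shapes, the splitting covariates and the numbers of points in the leaves. These numbers form a composition of $mn$ into $k$ parts, which also determines the tree sizes. The count is thus at most $4^kp^k\binom{mn}k\le(4empn/k)^k$. ∎

**Lemma B.2.** *Let $\mu_0$ be as in Assumption 1 and let $0<\varepsilon<1$. On every design there is an ensemble in the support of the prior, with at most $C\varepsilon^{-d}$ leaves and leaf values bounded by $B$, whose function $g^\circ$ satisfies $|g^\circ-\mu_0|^2\le C(n\varepsilon^2+\varepsilon^{-d})$. It uses one tree per component, and the other trees are zero.*

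*Proof.* For one component, take a tree that cuts each axis $l\in Q$ into $\lceil\varepsilon^{-1/\alpha_l}\rceil$ equal intervals. It has at most $2^p\varepsilon^{-d}$ leaves. Give each leaf a value that the component takes in its cell.

Pass the design points down from the root. Whenever a split would send fewer than $n_0$ points to a child, delete the split and that child's subtree, and send all the points to the other child. The result is a valid tree, and its thresholds can be moved to observed values without changing the allocation. At most $n_02^p\varepsilon^{-d}$ points are diverted, each with error at most $2B$. Every other point has error at most $pB\varepsilon$.

Represent any constant tree by a valid split with two equal leaf values, and sum over the components. ∎

## C Proof of Lemma 1

For $\mathcal P_1$, take $\zeta=\xi$. For the other classes, let $Z_i^T$ be $Z_i$ clipped to $[-T,T]$, and put
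$$\zeta_i^T=Z_i^T-\mathbb E[Z_i^T\mid X_i],\qquad r^T=\xi-\zeta^T.$$
By Hoeffding's lemma, $\zeta^T$ satisfies (3) with $v_n=T^2$. By (2),
$$\mathbb E\|r^T\|_n^2\le\mathbb E(|N|-T)_+^2\le e^{-T^2/2}.\tag{C.1}$$
Taking $T=2\sqrt{\log n}$ gives $\mathbb E|r^T|^2\le1/n$, which settles $\mathcal P_3$.

For $\mathcal P_2$, we gain a logarithm as in the inequality of Kearns and Saul (1998). Let $\sigma^2$ bound the conditional variances, which clipping does not increase. Put $A=2T$, so that $|\zeta_i^T|\le A$. If $|t|A\le\log A$, then $e^y\le1+y+y^2e^{|y|}/2$ gives
$$\log\mathbb E[e^{t\zeta_i^T}\mid X_i]\le\sigma^2At^2/2.$$
Otherwise the left side is at most $|t|A\le t^2A^2/\log A$. So $\max(\sigma^2A,2A^2/\log A)=O(\log n/\log\log n)$ is a noise level.

Finally, the central condition at $(\mu_0+h,\gamma_n)$ reads $\mathbb E\exp\{\rho(\langle h,\xi\rangle-|h|^2/2)/\gamma_n\}\le1$. Rescaling $h$ gives (3) with $v_n=\gamma_n/\rho$. ∎

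## D Proofs of Theorem 1 and Corollary 1

### D.1 Likelihood bounds

In this subsection we condition on the design and fix a centre $\mu$, which is a function on it. Put
$$h=g-\mu,\qquad\hat\gamma=\|\hat Z-\mu\|_n^2,\qquad G(g)=2\langle\hat Z-\mu,h\rangle-|h|^2 .$$
With $\psi(x)=x-1-\log x\ge0$, direct calculation gives
$$\ell(g,u):=\log\frac{L(g,u)}{L(\mu,\hat\gamma)}=-\frac{\rho n}2\psi(\hat\gamma/u)+\frac{\rho}{2u}G(g).\tag{D.1}$$
Let $D=\int e^\ell d\Pi$. Let $P_{\mathcal E}$ be the orthogonal projection onto the span of $\mu$ and the columns of $E$. This span contains $h$, so $G(g)\le|P_{\mathcal E}(\hat Z-\mu)|^2$.

**Lemma D.1.** *Let $\zeta$ satisfy (3), let $0<\eta<1$, and put $C_\eta=8emp/\eta$. With probability at least $1-1/n$, all ensembles, valid or not, satisfy*
$$|P_{\mathcal E}\zeta|^2\le\frac{2v_n}{1-\eta}\{K\log(C_\eta n/K)+\log n\},$$
*where $K$ counts nonempty leaves. The right side increases in $K\le mn$.*

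*Proof.* We use the Gaussian linearization of Hsu et al. (2012). For an independent standard Gaussian vector $W$,
$$\mathbb Ee^{(1-\eta)|P_{\mathcal E}\zeta|^2/(2v_n)}=\mathbb Ee^{\sqrt{(1-\eta)/v_n}\langle P_{\mathcal E}W,\zeta\rangle}\le\mathbb Ee^{(1-\eta)|P_{\mathcal E}W|^2/2}\le\eta^{-K}.$$
By Markov's inequality and Lemma B.1(iii), the failure probability is at most $\sum_{k\ge1}2^{-k}/n$. ∎

**Lemma D.2.** *Let $\hat\gamma$ lie in a fixed compact subset of $(0,1)$. Let $g^\circ=E^\circ\beta^\circ$ come from an ensemble in the support of the prior with $K^\circ$ leaves, possibly chosen using the data. If $G(g^\circ)\ge-n$, then*
$$\log D\ge\frac{\rho G(g^\circ)}{2\hat\gamma}-\frac{m|\beta^\circ|^2}{1-\hat\gamma}-(\lambda_n+3)K^\circ\log n.$$

*Proof.* Restrict the integral to this ensemble, to $u\in[\hat\gamma-1/n,\hat\gamma]$, and to $|\beta-\beta^\circ|_\infty\le1/n$. On this set $|g-g^\circ|\le m/\sqrt n$. Since $|\hat Z-g^\circ|^2\le2n$, we get $\ell\ge\rho G(g^\circ)/(2\hat\gamma)-C$.

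The interval for $u$ has prior mass at least $1/(Cn)$, also under (A3.2). The leaf variance lies in $[(1-\hat\gamma)/m,1]$, so the box for $\beta$ has conditional mass at least $(Cn)^{-K^\circ}\exp\{-m|\beta^\circ|^2/(1-\hat\gamma)\}$. Multiply by the bound of Lemma B.1(ii) and use $K^\circ\ge2$. ∎

The next lemma is the main step. It controls one part of the likelihood ratio by an exponential moment and charges only the remainder to the prior on $K$.

**Lemma D.3.** *Let $\hat Z=\mu+\zeta+r$, where $\zeta$ satisfies (3) with $v_n$ as in Assumption 2. Let $k_n=n^{\kappa+o(1)}$, $\bar K\ge k_n$ and $R=k_n\lambda_n\log n$. Suppose that an ensemble in the support of the prior, with at most $k_n$ leaves, has leaf values satisfying $|g^\circ-\mu|^2+|\beta^\circ|^2\le R$.*

*There are constants $\eta>0$ and $C$, not depending on $\mu$, $k_n$ or $\bar K$, with the following property. Put*
$$I=[(1-\eta)\gamma,(1+\eta)\gamma]\subset(0,1),\qquad\mathcal G=\{K\le\bar K,\ u\in I\},\qquad S=|h|^2+|\beta|^2+\lambda_nK\log n.$$
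*Outside an event of probability $2/n$, if $|\hat\gamma-\gamma|\le\eta\gamma/2$, $D<\infty$, and $|P_{\mathcal E}r|^2\le R$ whenever $K\le\bar K$, then:*

*(a) $D\ge e^{-CR}$;*

*(b) $\int_{\mathcal G}\exp[\{S+n(u-\hat\gamma)^2\}/C]\,d\Pi_\rho(\cdot\mid\hat Z)\le e^{CR}$;*

*(c) $\Pi_\rho(\mathcal G\cap\{|u-\hat\gamma|>2t\}\mid\hat Z)\le e^{-R}+2e^{-\rho nt^2/4}$ for all $t\ge CR/n$.*

*Proof.* Put $\theta=\rho v_n/\gamma$. Since $\kappa/(1-\kappa)=d/2$, Assumption 2 gives a $\kappa_1\in(0,\kappa)$ with $(1-\kappa)(\theta-1)_+\le\kappa_1\lambda_n$. In particular $\theta+1\le C\lambda_n$. Fix $\kappa_1<\kappa_2<\kappa_3<\kappa$. Choose $\eta<1/4$ so small that $I\subset(0,1)$ and
$$\frac{1-\kappa+\eta}{(1-\eta)(1-2\eta)}\Big(\frac\theta{1-\eta}-1+2\eta\Big)_+\le\kappa_2\lambda_n.\tag{D.2}$$
Let $K^+=\max(K,k_n)$. By Lemma D.1, outside an event of probability $1/n$,
$$|P_{\mathcal E}\zeta|^2\le\frac{2v_n(1-\kappa+\eta)}{1-\eta}K^+\log n\quad\text{for all }\mathcal E.\tag{D.3}$$
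As $v_n\le C\lambda_n$, it follows for $K\le\bar K$ that
$$|G(g)|\le|h|^2+2|h|\big(|P_{\mathcal E}\zeta|+|P_{\mathcal E}r|\big)\le C(S+R).\tag{D.4}$$

(a) By (D.4), $|G(g^\circ)|\le CR=o(n)$. Now apply Lemma D.2.

(b) Let $H=2\langle\zeta,h\rangle-(1-2\eta)|h|^2$. On $\mathcal G$,
$$G(g)\le H-\eta|h|^2+R/\eta,\qquad H_+\le|P_{\mathcal E}\zeta|^2/(1-2\eta).$$
Define
$$\omega_0=\frac{1-2\eta}{2v_n},\qquad\omega=\frac{\theta}{2v_n(1-\eta)}.$$
Then $\rho/(2u)\le\omega$ on $I$. By (D.2) and (D.3),
$$\omega H_+\le\omega_0H_++(\omega-\omega_0)_+H_+\le\omega_0H_++\kappa_2\lambda_nK^+\log n .$$
Inserting this in (D.1), we obtain on $\mathcal G$
$$\ell\le\omega_0H_++\kappa_2\lambda_nK\log n-\rho\eta|h|^2/2-n(u-\hat\gamma)^2/C+CR.\tag{D.5}$$

For each fixed $h$, (3) gives $\mathbb Ee^{\omega_0H}\le1$, and so $\mathbb Ee^{\omega_0H_+}\le2$. Given $(\mathcal E,u)$, the prior mean of $e^{|\beta|^2/4}$ is at most $2^{K/2}$. Using Lemma B.1(i) for $k>k_n$,
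$$\sum_k\Pi(K=k)2^{k/2}e^{\kappa_3\lambda_nk\log n}\le2^{k_n/2}e^{\kappa_3R}+1\le e^R.$$
By Fubini's theorem and Markov's inequality, outside another event of probability $1/n$,
$$\int\exp\{\omega_0H_++\kappa_3\lambda_nK\log n+|\beta|^2/4\}\,d\Pi\le2ne^R.$$
Together with (D.5) and (a), this proves (b).

(c) By (b), there is a $C_1$ such that $\mathcal G\cap\{S>C_1R\}$ has posterior mass at most $e^{-R}$. Fix $(\mathcal E,\beta)$ with $K\le\bar K$ and $S\le C_1R$. Let $\pi$ be the prior density of $u$. On $I$, the conditional posterior density of $u$ has logarithmic derivative
$$\frac{\rho\{n(\hat\gamma-u)-G(g)\}}{2u^2}+\frac K{2(1-u)}-\frac{m|\beta|^2}{2(1-u)^2}+(\log\pi)'(u)=\frac{\rho n(\hat\gamma-u)}{2u^2}+O(R),\tag{D.6}$$
by (D.4). For $t\ge CR/n$ this is at most $-\rho nt/4$ when $u\ge\hat\gamma+t$. Hence the density at any $u\in I$ with $u>\hat\gamma+2t$ is at most $e^{-\rho nt^2/4}$ times the density at $u-t$. Integrating bounds the upper tail. The lower tail is treated in the same way. ∎

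### D.2 Proof of Theorem 1

Take $\mu=\mu_0$. We work on $\{\Delta_n\le\varepsilon_n\}$ and discard finitely many events of probability $O(1/n)$. Let $\eta$ and $I$ be as in Lemma D.3.

*Step 1: the residual variance.* By (2), $n^{-1}\sum_i\mathbb E|\xi_i|^j\le C_j$ for every $j$. The Marcinkiewicz–Zygmund inequality then gives $\mathbb E(\|\xi\|_n^2-\gamma_n)^{2j}\le C_j'n^{-j}$. Taking $j>1/\kappa$, we may assume $|\|\xi\|_n^2-\gamma_n|\le\varepsilon_n$. It follows that $|\hat\gamma-\gamma_n|\le C\varepsilon_n$ and $|\hat\gamma-\gamma|\le\eta\gamma/2$.

*Step 2: wrong scales.* For $u\notin I$, the ratio $x=\hat\gamma/u$ is bounded away from one. So $\psi(x)\ge\eta'(1+x)$ for a constant $\eta'>0$.

Use the decomposition of Section C with a constant $T$. By (C.1) and Chebyshev's inequality we may assume $\|r^T\|_n^2\le2e^{-T^2/2}$. Applying Lemma D.1 to $\zeta^T$ gives, for $K\le\delta n$,
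$$G(g)/n\le\|P_{\mathcal E}(\hat Z-\mu_0)\|_n^2\le CT^2\delta\log(C/\delta)+6e^{-T^2/2}+o(1).$$
Choose $T$ and then $\delta$ so that this is at most $\eta'\hat\gamma$. By (D.1), $\ell\le-\rho\eta'n/2$ on $\{K\le\delta n,\ u\notin I\}$.

*Step 3: large ensembles.* We claim that, outside an event of probability $1/n$,
$$\int_{K>\delta n}L\,d\Pi\le\Pi(K>\delta n)\,e^{o(\lambda_nn\log n)}.\tag{D.7}$$
If $\hat Z$ has a density bounded by $A^n$, then for any fixed vector $g$ and any $u$, Jensen's inequality gives
$$\mathbb EL\le(\mathbb EL^{1/\rho})^\rho\le(\sqrt{2\pi}A)^{\rho n}.\tag{D.8}$$

Under (A3.1) we can take $A=n/\sqrt{2\pi}$. Indeed, by (2) the $Z_i$ are independent with densities at most $n\phi$, and the same is true of the jittered scores given the data. The left side of (D.7) is at most $\Pi(K>\delta n)\sum_E\int L\,d\Pi(\cdot\mid E)$, where $E$ runs over all $m$-tuples of partitions of $\{1,\dots,n\}$. There are at most $n^{mn}$ of these, and the law of $(E\beta,u)$ given $E$ does not depend on the design. By Markov's inequality, the sum is at most $n^{(m+1)n+1}$ with probability at least $1-1/n$. This suffices because $\lambda_n\to\infty$.

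Under (A3.2), $L\le(1+m\bar c_n)^{n/2}$, which gives (D.7) directly.

Under (A3.3), $\mathbb E[L\mid X_{1:n}]\le C^n$. This follows from (D.8), or from the central condition and $L(\mu_0,\gamma_n)\le\gamma_n^{-n/2}$. Markov's inequality again gives (D.7).

By Lemma B.1(i), $\Pi(K>\delta n)\le e^{-\delta\lambda_nn(\log n)/2}$. Also $L(\mu_0,\hat\gamma)\ge e^{-n}$. Hence $\int_{K>\delta n}e^\ell d\Pi\le e^{-n}$.

*Step 4: conclusion.* Since $L$ is bounded for $u\in I$, Steps 2 and 3 show that $D<\infty$. Apply Lemma D.3 with $\bar K=\delta n$, with $k_n$ a large multiple of $K_n$, and with $\hat Z-Z$ added to the remainder $r$. Lemma B.2 with $\varepsilon=\varepsilon_n$ supplies $g^\circ$, and $R=Cn\varepsilon_n^2=o(n)$.

By part (a) and Steps 2 and 3, the complement of $\mathcal G$ has posterior mass at most $e^{-n/C}$. On $\mathcal G$,
$$\|f-f_n^*\|_n+|c-c_n^*|\le C(\|h\|_n+|u-\hat\gamma|+\varepsilon_n).$$
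Part (b) and Markov's inequality now give (4) and (5).

Finally, Hölder's inequality and the moment bounds of Step 1 give
$$|\hat\gamma-\gamma_n|\le\big|\|\xi\|_n^2-\gamma_n\big|+2\Big(\frac1n\sum_i\xi_i^4\Big)^{1/4}\Delta_n'+\Delta_n^2\le O_P(1)(n^{-1/2}+\Delta_n')+\varepsilon_n^2 .$$
On $I$ we have $|c-c_n^*|\asymp|u-\gamma_n|$. So part (c) with $t=C\varepsilon_n^2+\sqrt{M_n/n}$ proves (6). ∎

### D.3 Proof of Corollary 1

By Step 4, the posterior concentrates on parameters with $K\le CK_n$, $|\beta|\le n$ and $\|g-\mu_0\|_n+|u-\gamma_n|\le C\varepsilon_n$. We claim that, with probability tending to one, all of them satisfy
$$\int\min\{(g-\mu_0)^2,1\}\,dP_X\le C\varepsilon_n^2.\tag{D.9}$$
For a fixed design this is immediate. For a random design we use Theorem 11.2 of Györfi et al. (2002). For a class $\mathcal F$ of functions bounded by one, it states that
$$\mathbb P\big(\exists\varphi\in\mathcal F:\|\varphi\|_{L^2(P_X)}>2\|\varphi\|_n+t\big)\le3\,\mathbb E\,\mathcal N_2(\sqrt2t/24,\mathcal F,X_{1:2n})\,e^{-nt^2/288},$$
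where $\mathcal N_2$ is the covering number in the empirical $L^2$ norm of $2n$ draws from $P_X$.

Let $\mathcal F$ consist of the functions $\min(|g-\mu_0|,1)$, where $g$ has arbitrary thresholds, at most $CK_n$ leaves, and leaf values in $[-n,n]$. Round the leaf values to multiples of $1/n$ and use Lemma B.1(iii). This gives a cover of radius $m/n$ and size at most $e^{CK_n\log n}\le e^{Cn\varepsilon_n^2}$. Taking $t$ to be a large multiple of $\varepsilon_n$ proves (D.9).

For $u\in I$, the squared Hellinger distance between $\mathcal N(g(x),u)$ and $\mathcal N(\mu_0(x),\gamma_n)$ is at most $C\min\{(g(x)-\mu_0(x))^2,1\}+C(u-\gamma_n)^2$. A common transformation cannot increase this distance, which gives the first bound.

For the second, the map $t\mapsto\Phi(\{\Phi^{-1}(t)-\mu_0(x)\}/\sqrt{\gamma_n})$ has derivative at most
$$\gamma_n^{-1/2}\exp\big[\mu_0(x)^2/\{2(1-\gamma_n)\}\big]\le C.$$
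Hence $|\hat F_{\vartheta_n^*}-F_{\vartheta_n^*}|\le C\|\hat F-F\|_\infty$. Moreover, $|\hat F_\vartheta-\hat F_{\vartheta_n^*}|$ is at most the total variation distance between the two normal laws, which is at most $\sqrt2$ times their Hellinger distance. ∎

## E Proof of Theorem 2

*The DGP.* Write $q=q_0$ and $n=n_1^q$, and take the design $\{1/n_1,\dots,1\}^q\times\{0\}^{p-q}$. For a small constant $\delta$, let
$$a_n=\lfloor n_1(\delta\varepsilon_n)^{1/\alpha}\rfloor/n_1 .$$
Then $n_1a_n\to\infty$. Place $J=\lfloor1/(2a_n)\rfloor^q\asymp\delta^{-d}K_n$ half-open cubes $A_j$ of side $a_n$ in a regular array in $(0,1/2]^q$, starting at the origin.

For signs $\sigma_j$, let $\chi(x)=\sigma_j\,\mathrm{dist}_\infty(x,\partial A_j)^\alpha$ on $A_j$, and let $\chi=0$ elsewhere. This function of the first $q$ covariates is $\alpha$-Hölder with constant 2. Also $\|\chi\|_n\asymp\delta\varepsilon_n$, with constants free of $\delta$.

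For a small constant $\tau$, put
$$\mu_1(x)=\tau\{(x_1-1/2)_+-b_n\},\qquad\mu_0=\mu_1+\tau\chi,$$
where the constant $b_n$ makes $\mu_0$ sum to zero over the design. Let $Y_i$ have density $\phi(y)\{1+\tau_i\,\mathrm{sgn}(y)\}$, with $\tau_i=\sqrt{\pi/2}\,\mu_0(X_i)$. Then $F=\Phi$, $Z_i=Y_i$ and $\mathbb EZ_i=\mu_0(X_i)$. Moreover,
$$\log\mathbb Ee^{t\xi_i}\le t^2/2+\tau_i\{2\Phi(t)-1-2\phi(0)t\}\le(1+C\tau)t^2/2,$$
and $\gamma=1-\tau^2\mathrm{Var}\{(U-1/2)_+\}$ for $U$ uniform on $(0,1)$.

Fix $\tau$ so small that Assumptions 1, 2 and (A3.3) hold. Their constants do not depend on $\delta$ or on the signs. By (5), the posterior concentrates on $K\le\bar K=CK_n$, where $C$ depends on neither.

*Choice of signs.* Apply Lemma D.1 to independent random signs on the array of $J$ cube indices, with centre zero. It yields a sign vector whose projection on the span of any ensemble with at most $\bar K$ leaves has squared norm at most
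$$C\{\bar K\log(CJ/\bar K)+\log J\}\le\eta_\delta J.$$
Here $\eta_\delta>0$ does not depend on $n$, and $\eta_\delta\to0$ as $\delta\to0$.

The design points in the cubes split into translated copies of this array. On each copy, $\chi$ is a multiple of the sign vector, $\mu_1$ is constant, and an ensemble restricts to an ensemble on the array. Summing over the copies and using the Cauchy–Schwarz inequality gives, with centre $\mu=\mu_1$,
$$|P_{\mathcal E}\chi|^2\le\eta_\delta|\chi|^2\quad\text{whenever }K\le\bar K.\tag{E.1}$$

*The regression function.* For small $\delta$, (E.1) gives $\|g-\mu_0\|_n^2\ge(1-\eta_\delta)\|\tau\chi\|_n^2\gtrsim\varepsilon_n^2$ whenever $K\le\bar K$. We have
$$g-\mu_0=s(f-f_n^*)+(s-\sqrt{\gamma_n})f_n^*.$$
By (6), the posterior concentrates where $|s-\sqrt{\gamma_n}|=o(\varepsilon_n)$. This proves the claim for $f$.

*The leaf variance when $d\ge2$.* Apply Lemma D.3 with $\mu=\mu_1$, $\zeta=\xi$, $r=\tau\chi$ and $R=\eta_\delta|\tau\chi|^2$. The corresponding $k_n$ is of order $K_n$, and is at most $\bar K$ for small $\delta$. The condition on $r$ is (E.1). Since $\mu_1$ is Lipschitz in one covariate, Lemma B.2 with $\varepsilon=n^{-1/3}$ gives a $g^\circ$ with $O(n^{1/3})=o(k_n)$ leaves and $|g^\circ-\mu_1|^2+|\beta^\circ|^2=o(R)$.

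By Theorem 1, the posterior concentrates on $\mathcal G$. Since $n\varepsilon_n^4\to\infty$, part (c) shows that it concentrates on $|u-\hat\gamma|\le C\eta_\delta\|\tau\chi\|_n^2$, with $C$ free of $\delta$. Here
$$\hat\gamma=\|\xi+\tau\chi\|_n^2=\gamma_n+\|\tau\chi\|_n^2+O_P(n^{-1/2}).$$
For small fixed $\delta$, the posterior therefore concentrates on $u-\gamma_n\ge\|\tau\chi\|_n^2/2\gtrsim\varepsilon_n^2+n^{-1/2}$.

*The leaf variance when $d<2$.* Return to the centre $\mu_0$ and to $R=Cn\varepsilon_n^2=o(\sqrt n)$. Then $\hat\gamma-\gamma_n=O_P(n^{-1/2})$. So (D.6) is $O_P(\sqrt n)$ on $|u-\gamma_n|\le n^{-1/2}$, uniformly over a set of $(\mathcal E,\beta)$ whose posterior mass tends to one. The conditional density of $u$ thus varies by a factor $O_P(1)$ on this interval, and hence is $O_P(\sqrt n)$ there. Subintervals of length $o(n^{-1/2})$ have vanishing mass. ∎

## F Proof of Theorem 3

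Take $\mu=\mu_0$ and $\epsilon<2/(2+d)=1-\kappa$. In part (ii) this loses nothing, since (7) is stronger for smaller $\epsilon$. The posterior is almost surely proper by (D.8), and $\hat\gamma\to\gamma$ in probability. Put
$$t=\sqrt{\epsilon\log n},\qquad J=\lceil n^{1-\epsilon}\rceil,$$
so that $\bar\Phi(t)=n^{-\epsilon/2+o(1)}$. Order the observations by their first covariate. A *run* is a set of $l=l_n$ consecutive observations whose scores all exceed $t$.

*Step 1: many runs imply (7).* Suppose that $\mu_0$ has at most $m-1$ components, that $\gamma\le1/3$, and that
$$\rho l\epsilon/(3\gamma)\ge2m+2\lambda_n+7.\tag{F.1}$$
Suppose also that $J$ disjoint runs exist with probability tending to one. By Lemma 1 for $\mathcal P_3$ and Lemma D.1, we may assume
$$|P_{\mathcal E}\xi|\le C\sqrt K\log n\quad\text{for all }\mathcal E.\tag{F.2}$$

Take $g^\circ$ from Lemma B.2 with $\varepsilon=\varepsilon_n$. It has $n^{\kappa+o(1)}$ leaves at most, and $|G(g^\circ)|\le n^{\kappa+o(1)}$ by (F.2). Replace one zero tree by a tree with at most $2J+1$ leaves that equals $t$ on the runs and zero elsewhere. At each point of a run, $G$ increases by
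$$2t\{Z_i-g^\circ(X_i)\}-t^2\ge t^2-2mBt.$$
The squared norm of the leaf vector increases by $Jt^2$. Lemma D.2 and (F.1) give
$$\log D\ge J\log n\,\{\rho l\epsilon/(3\gamma)-2m-2\lambda_n-6\}-o(J)\ge J.$$

On the set in (7), $u\ge\gamma/2$ and $|h|\le Cn^{1/2-\epsilon}$. So (D.1) and (F.2) give
$$\ell\le C|h|\sqrt K\log n\le K+Cn^{1-2\epsilon}\log^2n.$$
By Lemma B.1(i), $\int e^Kd\Pi\le C$. The integral of $e^\ell$ over this set is therefore at most $e^{o(J)}$, and (7) follows.

*Step 2: proof of (i).* Take $l=1$. By (2), the number of scores above $t$ is a sum of independent indicators with mean $n^{1-\epsilon/2+o(1)}$. It exceeds $J$ with probability tending to one. The hypothesis of (i) gives both (F.1) and $\gamma\le1/3$.

*Step 3: the DGPs for (ii).* Let $X_i=(i/n,0,\dots,0)$ and fix a large $T$. Cut $[-T,T]$ into $n$ consecutive intervals of equal standard normal probability, and let $\Gamma_i$ be the law of $N$ conditioned on the $i$-th interval. Let $\Gamma'$ and $\Gamma''$ be the laws of $N$ conditioned on $T<|N|\le t$ and on $|N|>t$, respectively.

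Put $n_*=n\bar\Phi(t)/\bar\Phi(T)$ and choose an integer $n_1\in[n_*,n]$. Set $\pi_i=n_*/n_1$ for $i\le n_1$, and $\pi_i=0$ otherwise. Let
$$Y_i\sim\{1-2\bar\Phi(T)\}\Gamma_i+2\bar\Phi(T)\{(1-\pi_i)\Gamma'+\pi_i\Gamma''\}.$$
These laws average to $\mathcal N(0,1)$, so $Z_i=Y_i$.

The laws $\Gamma'$ and $\Gamma''$ are symmetric, so $\mu_0(X_i)$ is $1-2\bar\Phi(T)$ times the mean of $\Gamma_i$. Consecutive means differ by at most $2/\{n\phi(T)\}$. Thus $\mu_0$ has a bounded Lipschitz extension, and Assumption 1 holds with one component, $d=1$ and
$$\gamma=1-\{1-2\bar\Phi(T)\}\,\mathbb E[N^2;|N|\le T]=O(Te^{-T^2/2}).$$

*Step 4: the three classes.*

For $\mathcal P_1$, take $n_1=n$ and $l=1$. Then $\mathbb P(|Z_i|>y)=2\bar\Phi(y)$ for $y\ge T$, so the errors are uniformly sub-Gaussian. The runs exist by Step 2.

For $\mathcal P_2$, take $n_1=\lceil t^4n_*\rceil$ and $l=\lfloor\epsilon\log n/(6\log\log n)\rfloor$. Then $\pi_i\le t^{-4}$. The fourth moment of $\Gamma''$ is $O(t^4)$, and those of $\Gamma_i$ and $\Gamma'$ are bounded. So the errors have bounded fourth moments.

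For $\mathcal P_3$, take $n_1=\lceil n_*\rceil$ and $l=\lfloor\epsilon\log n/\{3\log(1/\bar\Phi(T))\}\rfloor$.

In the last two cases, divide the first $n_1=n^{1-\epsilon/2+o(1)}$ observations into blocks of length $l$. Each block is independently a run with probability $\{\pi_1\bar\Phi(T)\}^l=n^{-\epsilon/3+o(1)}$. The number of such blocks is binomial with mean $n^{1-5\epsilon/6+o(1)}$, and exceeds $J$ with probability tending to one.

In all three cases $l\ge\epsilon\bar v_n/(CT^2)$, while $\gamma T^2\to0$ as $T\to\infty$. Since $\lambda_n=O(\bar v_n)$ along the subsequence, a sufficiently large fixed $T$ gives (F.1) and $\gamma\le1/3$ there. Step 1 completes the proof. ∎
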